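# A Sharp Speed Limit for State and Parameter Estimation Based on Filtered Transformation

Claude

*Autonomous unpublished manuscript*

*Abstract*— We determine how many filters the filtered transformation via dynamic matrix needs in order to guarantee a prescribed exponential rate. The plant is of second order, with unit coupling and $q\ge2$ unknown parameters. The rate must hold for all regressors that are bounded by one, have Lipschitz constant $L\ge1$, and are persistently exciting on unit windows with a small level $\delta$. With constant gains, the least number of filters for a rate $R\ge1$ is $R+L/\sqrt\delta$, up to factors depending only on $q$. It is asymptotic to $(q-1)R/(2q)$ when $\delta\to0$ and $R$ is large enough in terms of $L$ and $\delta$. In particular, the $q$-filter design of Tavan, Sabahi and Hoseinzadeh guarantees a rate of order at most $\delta$, whatever its gains. A periodic gain removes the term $R$, and no gain schedule fixed in advance removes the term $L/\sqrt\delta$.

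## I. INTRODUCTION

Passing a regressor through several linear filters to accelerate identification goes back to Lion [2]. Kreisselmeier [3] obtained fast convergence by filtering the outer product of the regressor instead. Both ideas are used in *dynamic regressor extension and mixing* (DREM) [4, 5]. Tavan, Sabahi and Hoseinzadeh [1] built a bank of $q$ linear filters into the filtered transformation [6] of a second-order system, and reported that their estimator can be made arbitrarily fast by tuning.

A filter bank may fail to preserve *persistency of excitation* (PE) [4]. Almost all poles do preserve it for multisine identification [7] and, with $q+1$ filters, under a condition on the derivatives of the regressor [8]. These results concern a given regressor. For a whole PE class, Chitour, Mason and Prandi [9] found the order of the worst rate of the gradient flow. That result does not settle the question for a filter bank, whose excitation level is changed by the tuning. We know of no earlier bound on the number of filters required for a given rate.

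This paper gives matching bounds for the estimator of [1], extended to any number of filters. Consider regressors in $\mathbb R^q$, $q\ge2$, with norm at most one, Lipschitz constant $L\ge1$ and a small excitation level $\delta$ on unit windows. With constant gains, the least number $N$ of filters that guarantees a rate $R\ge1$ has the order $R+L/\sqrt\delta$, and

$$N\sim\frac{q-1}{2q}\,R\qquad\text{as }\ \delta\to0\ \text{ and }\ R\,\delta^{(q+1)/2}/L\to\infty .$$

The constant has two sources. A bank of $r$ filters that are all faster than $R$ remembers a time of at most about $2r/R$. A PE regressor can be degenerate on every window shorter than $(q-1)/q$, but not on every window of a longer fixed length. The precise result is Proposition 8, which also covers time-varying gains. All bounds are worst-case bounds: the slow regressors depend on the tuning.

## II. PROBLEM STATEMENT AND PRELIMINARY

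We take the system of [1] with coupling $f=1$,

$$\dot y=x+g_0(y,t),\qquad \dot x=g_1(y,t)+\varphi^\top(t)\theta. \tag{1}$$

Only $y\in\mathbb R$ is measured, $\theta\in\mathbb R^q$ is unknown, $q\ge2$, and solutions are assumed to exist for all $t\ge0$.

Let $\iota=\mathrm{col}(1,\dots,1)\in\mathbb R^r$. A *tuning with $r$ filters* consists of a gain $a>0$ and constant symmetric positive definite matrices $B\in\mathbb R^{r\times r}$ and $\Gamma\in\mathbb R^{q\times q}$. The tuning is *constant* if $a$ is constant. It is *scheduled* if $a$ is any positive $C^1$ function of time, fixed in advance. The dynamic matrix $M\in\mathbb R^{q\times r}$ obeys

$$\dot M=-aM(I_r+B)+\varphi\iota^\top,\qquad M(0)=0, \tag{2}$$

and the filtered transformation is $\iota x=\pi+M^\top\theta$. With $\mathcal K=a\,\mathrm{col}(\iota,\Gamma MB\iota)$ and $\hat\chi=\hat\pi+M^\top\hat\theta$, the estimator is

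$$\begin{bmatrix}\hat\pi\\ \hat\theta\end{bmatrix}=\zeta+\mathcal Ky,\qquad 
\dot\zeta=\begin{bmatrix}\iota g_1+a(I_r+B)M^\top\hat\theta-a\hat\chi\\ -a\Gamma MB\hat\chi\end{bmatrix}-\mathcal Kg_0-\dot{\mathcal K}y .$$

The errors $z_1=\pi-\hat\pi$ and $z_2=\theta-\hat\theta$ satisfy

$$\dot z_1=-az_1+aBM^\top z_2,\qquad \dot z_2=-a\Gamma MB\,(z_1+M^\top z_2). \tag{3}$$

For $r=q$ and constant $a$, equations (2) and (3) are (27) and (31) of [1] with $k(y)=ay$. For $r=1$ they give the dynamic-vector estimator of [1] with scalar $B$.

For an interval $J$, write $G(J)=\int_J\varphi\varphi^\top dt$.

*Assumption 1:* For given $0<\delta\le1$ and $L\ge1$, the regressor belongs to the class $\mathcal P(\delta,L)$ of $L$-Lipschitz functions such that

$$|\varphi(t)|\le1,\qquad G([t,t+1])\ge\delta I_q\qquad\text{for all }t\ge0 .$$

A tuning *guarantees the rate* $R>0$ if there is a constant $K$ such that

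$$|z_2(t)|\le Ke^{-R(t-\tau)}|z(\tau)|,\qquad t\ge\tau\ge0, \tag{4}$$

for all $\varphi\in\mathcal P(\delta,L)$ and all solutions $z=\mathrm{col}(z_1,z_2)$ of (3). The constant $K$ may depend on the tuning, so peaking is not penalized.

Let $N(R,\delta,L)$ be the least $r$ for which some constant tuning guarantees the rate $R$. Define $N_{\rm s}(R,\delta,L)$ in the same way for scheduled tunings. Our aim is to determine these numbers. Throughout, $\|\cdot\|$ is the $\mathcal L_2$ norm and

$$D_*=\frac{q-1}{q}.$$

*Remark 1:* The unit window is a normalization. For a window of length $T$ with $G\ge\delta TI_q$, rescaling time replaces $R$ and $L$ by $RT$ and $LT$.

## III. BOUNDS ON THE CONVERGENCE RATE

We first construct regressors that defeat a given tuning, and then tunings that attain the resulting bounds.

### A. Slow Regressors

Nothing in this subsection uses the entries of $\iota$, which may be any vector of $\mathbb R^r$.

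Fix $h>0$ and put $t_k=kh$. Continuous scalar pulses $u_0,u_1,\dots$ are called *self-erasing* if $u_k$ vanishes outside $[t_k,t_{k+q-1}]$ and so does the solution of

$$\dot m_k=-a(I_r+B)m_k+\iota u_k,\qquad m_k(0)=0 .$$

Such pulses keep $M$ rank deficient, as in Peano's example of independent functions with zero Wronskian [10]. Their directions can be chosen so that the error also survives.

*Proposition 1:* Let the $u_k$ be self-erasing for a scheduled tuning, and let $0<\kappa<1$. There are unit vectors $p_k$ with

$$\sum_{j=k}^{k+q-1}p_jp_j^\top\ge\kappa I_q,\qquad k\ge0, \tag{5}$$

such that, for $\varphi=\sum_{k\ge0}p_ku_k$, the rank of $M$ is always less than $q$, and some solution of (3) satisfies

$$|\Gamma^{-1}z_2(t_k)|\ge(1-\kappa)^k\,|\Gamma^{-1}z_2(0)|>0,\qquad k\ge0 . \tag{6}$$

If this regressor lies in $\mathcal P(\delta,L)$ and $\kappa\le1/2$, no rate above $2\kappa/h$ is guaranteed.

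*Proof 1:* Start from an orthonormal basis $p_{2-q},\dots,p_0,v_0$, and take $z_2(0)=\Gamma v_0$. Given the orthonormal basis $p_{k-q+2},\dots,p_k,v_k$, define

$$p_{k+1}=\cos\alpha_k\;p_{k-q+2}-\sin\alpha_k\;v_k,\qquad v_{k+1}=\sin\alpha_k\;p_{k-q+2}+\cos\alpha_k\;v_k,$$

where $\alpha_k=\pm\arccos(1-\kappa)$. For either sign, $p_{k-q+3},\dots,p_{k+1},v_{k+1}$ is again an orthonormal basis. The Gram matrix of $p_{k-q+2},\dots,p_{k+1}$ differs from the identity only in two corner entries, both equal to $1-\kappa$. Its least eigenvalue is $\kappa$, which gives (5).

We have $M=\sum_jp_jm_j^\top$. On $[t_k,t_{k+1}]$ only the indices $k-q+2\le j\le k$ contribute. Hence $v_k^\top M=0$ there, and by (3) the quantity $v_k^\top\Gamma^{-1}z_2$ is constant on that interval.

The value $z(t_{k+1})$ depends only on $p_0,\dots,p_k$. We may therefore choose the sign of $\alpha_k$ so that $\sin\alpha_k\,p_{k-q+2}^\top\Gamma^{-1}z_2(t_{k+1})\ge0$. Then

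$$v_{k+1}^\top\Gamma^{-1}z_2(t_{k+1})\ge(1-\kappa)\,v_k^\top\Gamma^{-1}z_2(t_k),$$

and (6) follows by induction. For the last claim, use $-\ln(1-\kappa)\le2\kappa$. ∎

The first application is to banks with few filters. It uses an extreme-point argument familiar from the theory of widths [11].

*Proposition 2:* Suppose that

$$\rho:=192\,(q+1)^4\,\delta\,\Big(1+\frac{r^2}{L^2}\Big)\le1 .$$

Then no scheduled tuning with $r$ filters guarantees a rate above $\rho$.

*Proof 2:* Let $h=1/(q+1)$ and $A=\min\{1,Lh/(4r)\}$. Divide $[t_k,t_{k+1}]$ into $2r$ equal parts, and place a symmetric tent of height $A$ on each. Let $u_k$ be a combination of these tents with coefficients in $[-1,1]$.

The requirement $m_k(t_{k+1})=0$ imposes $r$ homogeneous linear equations on the coefficients. Choose a vertex of the resulting polytope. At most $r$ of its coordinates lie in $(-1,1)$, since otherwise the equations would have a nonzero solution supported on those coordinates. So at least $r$ coefficients equal $\pm1$, and $\|u_k\|^2\ge A^2h/6$.

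These pulses are self-erasing and do not overlap. Apply Proposition 1 with $\kappa=6\delta/(A^2h)$, noting that $\kappa\le\rho h/2\le1/2$. The regressor is bounded by one and is $L$-Lipschitz. Each unit window contains $q$ consecutive whole pulses, so (5) gives $G([t,t+1])\ge\delta I_q$. Hence no rate above $2\kappa/h\le\rho$ is guaranteed. ∎

The second application is to banks whose filters are too fast. Estimate (8) below is an infinite-finite range inequality of the kind known for weighted polynomials [12].

*Proposition 3:* For $0<\varepsilon\le1/4$ there is a constant $C_1=C_1(q,\varepsilon)$ with the following property. If $C_1\delta\le1$ and a constant tuning satisfies

$$a\,(D_*-\varepsilon)\ge2r+r^{1/3}\ln(e/\delta), \tag{7}$$

then it guarantees no rate above $C_1\delta$, even on $\mathcal P(\delta,1)$.

*Proof 3:* Let $\lambda_1,\dots,\lambda_r>a$ be the eigenvalues of $a(I_r+B)$, and let $\mathcal E$ be the span of the functions $e^{-\lambda_it}$ on $t\ge0$. We first show that

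$$\|F\|_{\mathcal L_2(D_*-\varepsilon,\infty)}\le\sqrt\delta\,\|F\|,\qquad F\in\mathcal E. \tag{8}$$

The Laplace transform of $F$ is $P(s)/\prod_i(\lambda_i+s)$ with $\deg P<r$. Write it as

$$U(s)\,\frac{P(s)}{\prod_i(\lambda_i-s)},\qquad U(s)=\prod_i\frac{\lambda_i-s}{\lambda_i+s}.$$

The second factor is the two-sided transform of a function $F_-$ supported on $t\le0$. Since $|U|=1$ on the imaginary axis, $\|F_-\|=\|F\|$.

Put $\xi=r^{-1/3}/2$. On the line $\mathrm{Re}\,s=-a\xi$ we have

$$|U(s)|\le\Big(\frac{1+\xi}{1-\xi}\Big)^r\le e^{2r\xi+r\xi^3}.$$

Plancherel's theorem gives

$$\|e^{a\xi t}F\|\le e^{2r\xi+1/8}\,\|e^{a\xi t}F_-\|\le e^{2r\xi+1/8}\,\|F\| .$$

By (7), $a\xi(D_*-\varepsilon)\ge2r\xi+\frac12\ln(e/\delta)$, and (8) follows.

Next we build the pulse. Let $h=1/q$, $w=\varepsilon/q$ and $\ell=D_*-w$. Fix a smooth nonzero $\psi\ge0$ supported in $[0,w]$, with $\|\psi\|,\|\dot\psi\|\le1/q$. Let $F_0$ be the indicator of $[0,w]$, and set

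$$u^0=\psi*F_0,\qquad E=\|u^0\|^2,\qquad C_1=8q/E .$$

The function $u^0$ is supported in $[0,h]$, and $0<E\le1$. In particular $\delta\le1/16$.

Let $F_1$ be the orthogonal projection of $F_0$, in $\mathcal L_2(0,\ell)$, onto $\{F(\ell-\cdot):F\in\mathcal E\}$, and extend it by zero. Since $\ell-w\ge D_*-\varepsilon$, estimate (8) gives $\|F_1\|_{\mathcal L_2(0,w)}\le2\sqrt\delta\,\|F_1\|$. Therefore

$$\|F_1\|^2=\langle F_0,F_1\rangle\le2\sqrt{w\delta}\,\|F_1\|,\qquad\text{so}\qquad\|F_1\|\le\sqrt\delta .$$

Put $u=\psi*(F_0-F_1)$. It is supported in $[0,(q-1)h]$, and $\int e^{\lambda_it}u\,dt=0$ for all $i$. Thus the pulses $u_k=u(\cdot-t_k)$ are self-erasing. Since $\|F_0-F_1\|\le1$, the Cauchy–Schwarz inequality gives

$$|u|\le1/q,\qquad|\dot u|\le1/q,\qquad|u-u^0|\le\sqrt\delta/q .$$

Apply Proposition 1 with $\kappa=4\delta/E\le1/2$. Fewer than $q$ pulses overlap, so $|\varphi|,|\dot\varphi|\le1$. For the same reason, $\varphi$ is everywhere within $\sqrt\delta$ of $\varphi^0=\sum_kp_ku^0(\cdot-t_k)$. On a unit window, the Gramian of $\varphi^0$ has the form

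$$E\Big(\vartheta\,p_kp_k^\top+\sum_{j=k+1}^{k+q-1}p_jp_j^\top+(1-\vartheta)\,p_{k+q}p_{k+q}^\top\Big),\qquad0\le\vartheta\le1. \tag{9}$$

The bracket is a convex combination of two sums (5), so (9) is at least $\kappa EI_q=4\delta I_q$. For every unit vector $v$, the $\mathcal L_2$ norm of $v^\top\varphi$ on the window is then at least $2\sqrt\delta-\sqrt\delta$. Hence $\varphi\in\mathcal P(\delta,1)$, and no rate above $2\kappa/h=C_1\delta$ is guaranteed. ∎

It remains to show that a small gain $a$ cannot produce a large rate. Let $\varphi_0$ have the entries $\sqrt2\cos2\pi jt$ and $\sqrt2\sin2\pi jt$ for $1\le j\le\lfloor q/2\rfloor$, together with the entry $1$ if $q$ is odd. Multiply it by a constant $c_0=c_0(q)>0$ so that $|\varphi_0|,|\dot\varphi_0|\le1/2$. Its Gramian on each unit window is $c_0^2I_q$, and $\dot\varphi_0=S\varphi_0$ for a skew-symmetric matrix $S$.

*Proposition 4:* Let $\delta\le c_0^2/2$. A constant tuning with $r>q$ and $(B,\iota)$ controllable guarantees no rate above $a$.

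*Proof 4:* For $\varphi=\varphi_0$, the differential equation in (2) has the 1-periodic solution

$$M_0(t)=\int_0^\infty\varphi_0(t-\tau)\,\iota^\top e^{-a(I_r+B)\tau}\,d\tau=e^{St}M_0(0).$$

As $r>q$, there is a unit vector $v\in\mathbb R^r$ with $M_0(t)Bv=0$ for all $t$.

Perturbations of $\varphi_0$ that are small in $C^1$ stay in $\mathcal P(\delta,1)$. By controllability, such perturbations supported in a unit interval can produce any sufficiently small change of $M$ at the end of that interval. Without perturbation, $M-M_0\to0$. So one perturbation achieves $M(\tau)=M_0(\tau)$ at some large integer $\tau$.

Use $\varphi_0$ on $[\tau,\tau+n]$, where $n$ is a positive integer. On that interval, $z=\mathrm{col}(e^{-a(t-\tau)}v,0)$ solves (3). On the next unit interval, apply a perturbation whose shape is independent of $n$ and which makes $M(\tau+n+1)Bv\ne0$.

The error $z_2$ cannot vanish throughout this last interval. Otherwise (3) would give $z_1=e^{-a(t-\tau)}v$ and $MBv=0$ there. By periodicity and linearity, the maximum of $|z_2|$ on the interval is $ce^{-an}$, with $c>0$ independent of $n$. Now (4) gives $ce^{-an}\le Ke^{-Rn}$ for all $n$, so $R\le a$. ∎

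### B. Fast Tunings

The first step shows that excitation on all unit windows forces excitation on some shorter ones.

*Proposition 5:* Let $0<\varepsilon<1/q$ and $\eta=\varepsilon(\delta/4)^{q+1}$. Under Assumption 1, each interval $[t,t+3]$ with $t\ge0$ contains an interval $J$ of length $D_*+\varepsilon$ with $G(J)\ge\eta I_q$.

*Proof 5:* Put $\Delta(J)=\det(\eta I_q+G(J))$. We use the classical submodularity of the log-determinant,

$$\Delta(X\cap Y)\,\Delta(X\cup Y)\le\Delta(X)\,\Delta(Y). \tag{10}$$

It holds because, for $Q\ge0$, the ratio $\det(A+Q)/\det A=\det(I_q+Q^{1/2}A^{-1}Q^{1/2})$ is nonincreasing in $A>0$.

Let $h=1/q-\varepsilon$. The interval $[t+1,t+2]$ is covered by at most $2/(q\varepsilon)$ subintervals of length $q\varepsilon$. One of them, say $[\tau,\tau+q\varepsilon]$, has $\mathrm{tr}\,G\ge\delta\varepsilon$. Define

$$X_j=[\tau,\ \tau+1-jh],\qquad Y_j=[\tau-jh,\ \tau+1-(j+1)h].$$

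For $0\le j<q$, the interval $Y_j$ lies in $[t,t+3]$ and has length $D_*+\varepsilon$. The union $X_j\cup Y_j$ has length one, and $X_j\cap Y_j=X_{j+1}$. Also $X_q=[\tau,\tau+q\varepsilon]$.

Suppose that every $G(Y_j)$ has an eigenvalue below $\eta$. Comparing the ordered eigenvalues of $G(Y_j)\le G(X_j\cup Y_j)$ gives $\Delta(Y_j)\le(2\eta/\delta)\,\Delta(X_j\cup Y_j)$. By (10), $\Delta(X_{j+1})\le(2\eta/\delta)\,\Delta(X_j)$. Since $\Delta(X_0)\le2^q$,

$$\eta^{q-1}\delta\varepsilon\le\Delta(X_q)\le(4\eta/\delta)^q .$$

This says $4\eta\le\eta$, a contradiction. ∎

The second step shows that $r$ filters with a common pole $-a$ do remember a time close to $2r/a$. The estimate is of Bohr–Favard type.

*Proposition 6:* For $0<\varepsilon\le1$ there is a constant $C_2=C_2(\varepsilon)\ge1$ with the following property. Let $0<D\le1$, $L\ge1$, $a\ge2$ and $2r\ge(D+\varepsilon)a$. If $\psi:\mathbb R_+\to[-1,1]$ is $L$-Lipschitz and

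$$\int_0^\infty t^je^{-at}\psi(t)\,dt=0,\qquad0\le j<r,$$

then $|\psi|\le C_2L/a$ on $[0,D]$.

*Proof 6:* Here $C$ denotes constants that depend only on $\varepsilon$. Put $\lambda=a-1\ge a/2$. By discarding equations, we may assume $r=\lceil(D+\varepsilon)\lambda/2\rceil$. Then $d=2r/\lambda$ lies in $[D+\varepsilon,4]$.

Let $F(t)=e^{-t}\psi(t)$ for $t\ge0$, and $F(t)=0$ for $t<0$. Its Laplace transform lies in the Hardy space $H^2$ and has a zero of order at least $r$ at $\lambda$. It is therefore $\big(\frac{\lambda-s}{\lambda+s}\big)^r$ times the transform of a function $F_0$ supported on $t\ge0$, with $\|F_0\|=\|F\|\le1$.

Fix an even real Schwartz function $\omega_1$ with integral one, whose Fourier transform $\hat\omega_1$ is supported in $\{\xi^2\le\varepsilon/8\}$. Put $\omega(t)=\lambda\omega_1(\lambda t)$. Then $\omega*F=H*F_0$, where

$$H(t)=\frac{\lambda}{2\pi}\int e^{i\lambda(\xi t-d\arctan\xi)}\,\hat\omega_1(\xi)\,d\xi .$$

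For $t\le D$ and $\xi$ in the support of $\hat\omega_1$, the derivative of $\xi t-d\arctan\xi$ satisfies

$$t-\frac d{1+\xi^2}\le-\Big(D-t+\frac\varepsilon2\Big).$$

The next two derivatives are bounded by absolute constants. Integrating by parts twice gives

$$|H(t)|\le C\lambda^{-1}(D-t+\varepsilon/2)^{-2},\qquad t\le D.$$

Since $F_0$ is supported on $t\ge0$, the Cauchy–Schwarz inequality yields $|\omega*F|\le C/\lambda$ on $(-\infty,D]$.

Let $\tilde F$ equal $F$ for $t\ge0$ and $F(0)$ for $t<0$. It is $2L$-Lipschitz, so $|\omega*\tilde F-\tilde F|\le CL/\lambda$. Also $\omega*\tilde F(t)=\omega*F(t)+F(0)\int_t^\infty\omega$. Hence

$$\Big|F(t)-F(0)\int_t^\infty\omega\Big|\le CL/\lambda,\qquad0\le t\le D .$$

At $t=0$ the integral equals $1/2$, so $|F(0)|\le CL/\lambda$. The same bound then follows for $F$, and for $\psi$, on all of $[0,D]$. ∎

The third step turns memory into a convergence rate.

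*Proposition 7:* Let $D,\eta,\varepsilon\in(0,1]$. Suppose that, for each $\varphi\in\mathcal P(\delta,L)$, each interval of length three contains an interval of length $D$ on which $G\ge\eta I_q$. Let

$$a_0\ge2C_2(\varepsilon)L/\sqrt\eta,\qquad2r\ge(D+\varepsilon)a_0 .$$

Then there is a period $P>1$ with the following property. Let $a(t)\ge a_0$ be $C^1$, $P$-periodic and equal to $a_0$ on $[0,P-1]$, and let $\bar a$ be its mean. The choice $a\equiv a_0$ is allowed. Every rate $R<\bar a$ is guaranteed by

$$B=\beta\,\mathrm{diag}(1,\dots,r),\qquad\Gamma=\gamma I_q$$

for suitable $\beta,\gamma>0$. Moreover, (4) holds with $z$ in place of $z_2$.

*Proof 7:* Let $\mathcal H$ be the set of $L$-Lipschitz functions $\psi:\mathbb R_+\to[-1,1]$ with $\int_0^D\psi^2\ge\eta$. It is compact for locally uniform convergence. Write $e_j(A)=A^je^{-A}$. The functionals $\psi\mapsto\int_0^\infty e_j(a_0\tau)\psi(\tau)\,d\tau$, $0\le j<r$, are continuous on $\mathcal H$. By Proposition 6 they have no common zero there. So there is $\mu>0$ with

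$$\max_{j<r}\Big|\int_0^\infty e_j(a_0\tau)\psi(\tau)\,d\tau\Big|\ge4\mu,\qquad\psi\in\mathcal H. \tag{11}$$

Choose $P_0>0$ such that $\int_{P_0}^\infty e_j(a_0\tau)\,d\tau\le\mu$ for all $j<r$, and put $P=P_0+4$.

Consider a period $[t',t'+P]$, where $t'$ is a multiple of $P$. Choose an interval $[t-D,t]\subset[t'+P_0,t'+P_0+3]$ on which $G\ge\eta I_q$. For a unit vector $v$, the function $\psi(\tau)=v^\top\varphi(\max\{t-\tau,0\})$ lies in $\mathcal H$.

Put $A(\tau)=\int_{t-\tau}^ta$. Then $A'\ge a_0$, and $A(\tau)=a_0\tau$ for $\tau\le P_0$. By (2), the $i$th entry of $M^\top(t)v$ is

$$\int_0^te^{-(1+i\beta)A(\tau)}\psi(\tau)\,d\tau .$$

For $j<r$, the function

$$e_{j,\beta}(A)=e^{-(1+\beta)A}\Big(\frac{1-e^{-\beta A}}\beta\Big)^j$$

is a combination of the exponentials $e^{-(1+i\beta)A}$, $1\le i\le r$. The absolute values of its coefficients sum to $(2/\beta)^j$. It lies between $0$ and $e_j$, and tends to $e_j$ locally uniformly as $\beta\to0$.

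Take $\beta\le1$ so small that $\int_0^{P_0}|e_{j,\beta}-e_j|(a_0\tau)\,d\tau\le\mu$ for all $j<r$. The range $\tau>P_0$ contributes at most $\mu$ to the integral in (11), and at most $\mu$ to $\int_0^te_{j,\beta}(A(\tau))\psi(\tau)\,d\tau$. So the latter integral has modulus at least $\mu$ for some $j$. It follows that

$$|M^\top(t)v|\ge\mu(\beta/2)^r\qquad\text{for every unit vector }v.$$

The derivative $\dot M$ is bounded uniformly over the class. Hence there is $c_\beta>0$, independent of $\varphi$, $t'$ and $\gamma$, such that

$$\int_{t'}^{t'+P}\lambda_{\min}(aMBM^\top)\,dt\ge c_\beta . \tag{12}$$

Now put $\xi=z_2/\sqrt\gamma$, $Q=(aB)^{1/2}$ and $\nu=QM^\top z_2$. Equations (3) give

$$\dot z_1=-az_1+Q\nu,\qquad\frac12\frac d{dt}|\xi|^2=-\nu^\top Qz_1-|\nu|^2 .$$

The Lyapunov function $V=|z_1|^2+|\xi|^2$, used in [1] up to a factor, satisfies $\dot V=-2a|z_1|^2-2|\nu|^2$. Normalize $V(t')=1$. Then $|z_1|\le1$ and $\int|\nu|^2\le1$ over the period. The squared operator norm of $Q$ is $r\beta a$. With $\sigma=(r\beta\bar aP)^{1/2}$, the first equation gives

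$$|z_1(t'+P)|\le e^{-\bar aP}+\sigma .$$

The second gives

$$\frac d{dt}|\xi|^2\le-|\nu|^2+r\beta a\le-\gamma\,\lambda_{\min}(aMBM^\top)\,|\xi|^2+r\beta a,$$

so $|\xi(t'+P)|\le e^{-\gamma c_\beta/2}+\sigma$ by (12). Altogether,

$$V(t'+P)^{1/2}\le e^{-\bar aP}+2\sigma+e^{-\gamma c_\beta/2}.$$

Choose first $\beta$ small and then $\gamma$ large, so that the right side is at most $e^{-RP}$. Since $V$ is nonincreasing, iteration over the periods proves the claim. ∎

### C. Number of Filters

The two sets of bounds combine into the main result.

*Proposition 8:* There are constants $c,C,\delta_0>0$, depending only on $q$, such that the following hold for $\delta\le\delta_0$, $L\ge1$ and $R\ge1$.

(i) For constant tunings,

$$c\,\Big(R+\frac L{\sqrt\delta}\Big)\le N(R,\delta,L)\le C\,\Big(R+\frac L{\sqrt\delta}\Big).$$

(ii) For every $\varepsilon>0$ there are $\delta_1,C_3>0$, depending only on $q$ and $\varepsilon$, such that

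$$\Big|\frac{N(R,\delta,L)}R-\frac{q-1}{2q}\Big|\le\varepsilon\qquad\text{whenever }\ \delta\le\delta_1,\quad R\ge C_3L\,\delta^{-(q+1)/2}.$$

(iii) For scheduled tunings,

$$c\,\frac L{\sqrt\delta}\le N_{\rm s}(R,\delta,L)\le C\,\frac L{\sqrt\delta},$$

and the upper bound is attained with a periodic gain.

*Proof 8:* We begin with the lower bounds. Let a tuning guarantee a rate $R\ge1$, and let $\mathcal X$ be the smallest $B$-invariant subspace containing $\iota$. The rows of $M$ lie in $\mathcal X$. Since $B$ is symmetric, the component of $z_1$ orthogonal to $\mathcal X$ decouples in (3). Deleting it does not increase $r$ and preserves (4). So we may assume that $(B,\iota)$ is controllable.

Proposition 2 forces $\rho\ge1$. For $\delta\le1/(384(q+1)^4)$, this gives

$$r\ge\frac L{20(q+1)^2\sqrt\delta}, \tag{13}$$

which is the lower bound in (iii). For small $\delta$, (13) also gives $r>q$. If the tuning is constant, Proposition 4 then gives $R\le a$.

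Given $\varepsilon\le1/4$, choose $\delta_1$ small enough for these conclusions and for $C_1(q,\varepsilon)\delta_1<1$. If $\delta\le\delta_1$, then $\mathcal P(\delta_1,1)\subset\mathcal P(\delta,L)$. By Proposition 3, condition (7) must fail for $\delta_1$. Thus

$$R\,(D_*-\varepsilon)<2r+r^{1/3}\ln(e/\delta_1). \tag{14}$$

For large $R$, this is the lower bound in (ii). Taking $\varepsilon=1/4$, letting $\delta_0$ be the corresponding $\delta_1$, and combining (13) with (14) gives the lower bound in (i).

For the upper bounds in (i) and (iii), use Proposition 7 with $D=\varepsilon=1$, $\eta=\delta$ and $r=\lceil a_0\rceil$. For (i), take $a\equiv a_0=R+2C_2L/\sqrt\delta$. For (iii), take $a_0=2C_2L/\sqrt\delta$, and raise $a(t)$ on $(P-1,P)$ until its mean exceeds $R$.

For the upper bound in (ii), we may assume $\varepsilon<1/q$. Apply Propositions 5 and 7 with $\varepsilon/2$ in place of $\varepsilon$, and with

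$$D=D_*+\varepsilon/2,\qquad a\equiv a_0=R+1,\qquad r=\lceil(D_*+\varepsilon)(R+1)/2\rceil .$$

If $C_3$ is large enough, then $a_0\ge2C_2L/\sqrt\eta$ and $r\le(D_*/2+\varepsilon)R$. ∎

*Remark 2:* The lower bounds use only the parameter error, while the upper bounds control all of $z$. Proposition 8 is therefore unchanged if the state error $\iota x-\hat\chi=z_1+M^\top z_2$ must also decay at the rate $R$.

### D. Discussion

*Remark 3:* Raising $a$ helps up to a threshold, beyond which the guaranteed rate collapses. Fix a small $\varepsilon$, then a small $\delta$, then $L$, and let $r$ be large. From a value of $a$ independent of $r$ up to $a=2r/(D_*+\varepsilon)$, the supremum of the guaranteed rates over $B$ and $\Gamma$ is exactly $a$, by Proof 8. For $a\ge2r/(D_*-2\varepsilon)$, it is at most $C_1\delta$, by Proposition 3.

*Remark 4:* For the design of [1], where $r=q$, Proposition 2 bounds the guaranteed rate by $192(q+1)^4(1+q^2)\delta$ when $\delta$ is small. The gradient flow $\dot{\tilde\theta}=-\varphi\varphi^\top\tilde\theta$ already guarantees a rate of this order [9]. The nonlinear function $k(y)$ allowed in [1] does not avoid the bound. Indeed, the plant with $g_0=g_1=0$ and $\theta=0$ may stay at $y=0$, and then $a=k'(0)$ is constant.

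*Remark 5:* The condition $\det M\notin\mathcal L_2$ of [1] does not avoid the bound either. Let $r=q$, let $a$ be constant, and let $B$ be diagonal with distinct entries. For $\varphi\in\mathcal P(2\delta,L)$ and small $\sigma>0$, the regressor $(1-\sigma)\varphi+\sigma\varphi_0$ lies in $\mathcal P(\delta,L)$. Its determinant $\det M$ is a polynomial in $\sigma$ of degree at most $q$.

At $\sigma=1$, this determinant tends to $\det M_0(0)$ as $t\to\infty$. The limit is nonzero, because $M_0(0)$ has the columns $(S+\lambda_iI_q)^{-1}\varphi_0(0)$ and $\varphi_0(0)$ is cyclic for $S$. By interpolation, $\det M\in\mathcal L_2$ for at most $q$ values of $\sigma$. So if (4) holds on the members of $\mathcal P(\delta,L)$ with $\det M\notin\mathcal L_2$, letting $\sigma\to0$ shows that it holds on all of $\mathcal P(2\delta,L)$.

*Remark 6:* Proof 1 uses only causality and the fact that $\dot{\hat\theta}$ lies in the range of $\Gamma M$. Propositions 2 and 3 therefore also hold for Lion's gradient law on the bank (2), with any weighting of its columns. A DREM estimator based on $\det(MM^\top)$ does not move at all on these PE regressors. Kreisselmeier's scheme is not affected, since its filter is driven by $\varphi\varphi^\top\ge0$, and such pulses cannot erase themselves.

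## IV. EXAMPLE

For $q=r=2$, the dimensions simulated in [1], the pulses can be written in closed form. Take any constant tuning, and let $\lambda_1,\lambda_2$ be the eigenvalues of $a(I_2+B)$. On $[0,1/2]$ put

$$w(t)=\sin^4 2\pi t=\tfrac38-\tfrac12\cos4\pi t+\tfrac18\cos8\pi t,$$

$$u=\frac{\ddot w+(\lambda_1+\lambda_2)\dot w+\lambda_1\lambda_2w}{(\lambda_1+4\pi)(\lambda_2+4\pi)},$$

and extend $u$ by zero. Integration by parts gives $\int e^{\lambda_it}u\,dt=0$, so the translates of $u$ by multiples of $h=1/2$ are self-erasing.

The bounds $|w|\le1$, $|\dot w|\le3\pi$, $|\ddot w|\le16\pi^2$ and $|w^{(3)}|\le96\pi^3$ give $|u|\le1$ and $|\dot u|\le6\pi$. The harmonic of $u$ at frequency $4\pi$ has amplitude at least $1/4$, so $\|u\|^2\ge1/64$.

Let $\delta<1/64$ and $\kappa=64\delta$. By the computation (9), Proposition 1 yields a regressor in $\mathcal P(\delta,6\pi)$. For $\Gamma=\gamma I_2$, the corresponding solution satisfies

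$$|\theta-\hat\theta(n)|\ge(1-64\delta)^{2n}\,|\theta-\hat\theta(0)|,\qquad n=0,1,2,\dots$$

For instance, with $\delta=10^{-3}$, more than a quarter of the initial parameter error remains after ten excitation windows. Such a regressor exists for every choice of $a$, $B$ and $\gamma$.

## V. CONCLUSION

Over bounded Lipschitz regressors with a small excitation level, the guaranteed speed of the dynamic-matrix estimator is limited by the number of its filters. With constant gains and large rates, each filter adds about $2q/(q-1)$ to the rate, measured per excitation window. With a periodic gain, a number of filters of order $L/\sqrt\delta$ gives every rate, and this order is necessary for rates $R\ge1$. The tunings that attain these bounds use clustered poles and a large adaptation gain, which is obtained by compactness. The least such gain and the resulting sensitivity to noise are not determined here.
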